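\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fS}{\mathfrak S}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\cD}{\mathcal D}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\re}{Re}

\title{On the undecidability of exact controllability and well-posedness\\ of linear port-Hamiltonian systems of mixed order}
\author{Claude}
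\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear port-Hamiltonian systems on a bounded interval whose components have constant coefficients, are of order $1$, $3$ or $9$, and are coupled only at the boundary. No algorithm can decide whether such a system generates a strongly continuous semigroup, whether it is well-posed, or whether it is exactly controllable by inputs acting in some of the boundary conditions. Exact controllability, exact observability and exponential stability remain undecidable for scattering energy preserving systems, which are always well-posed. The differential equation can be kept fixed, and all data are algebraic over $\mathbb Q(\pi)$. With the orders $1$ and $3$ alone, decay of classical solutions at the rate $t^{-3/4}$ is undecidable. For an invertible leading coefficient we obtain a weaker result: a third-order example generates a semigroup if and only if a parameter is badly approximable.
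\end{abstract}

\section{Introduction}

This article deals with boundary control and observation systems
\begin{align}
\frac{\partial x_j}{\partial t}(\zeta,t)&=c_j\frac{\partial^{N_j}x_j}{\partial\zeta^{N_j}}(\zeta,t),\qquad j=1,\dots,n,\nonumber\\
x(\zeta,0)&=x_0(\zeta),\label{pde}\\
\begin{bmatrix}u(t)\\0\end{bmatrix}&=W_B\tr x(\cdot,t),\qquad y(t)=W_C\tr x(\cdot,t),\nonumber
\end{align}
where $\zeta\in[0,2\pi]$ and $t\ge0$. The orders $N_j$ are odd, and the constants $c_j$ are real and nonzero. With $\nu=N_1+\dots+N_n$, the vector $\tr x\in\C^{2\nu}$ lists the boundary values $x_j^{(k)}(2\pi)$ and $x_j^{(k)}(0)$, $0\le k<N_j$. The complex matrix $W_B$ has size $\nu\times2\nu$ and rank $\nu$. Inputs and outputs may be absent.

Equation \eqref{pde} has the port-Hamiltonian form $\partial_tx=\sum_kP_k\partial_\zeta^k(\mathcal Hx)$, with $\mathcal H=I$, real diagonal matrices $P_k$ and no internal damping. Components of order one are transport equations, and components of order three are Airy (linear Korteweg--de Vries) equations. If the orders differ, then the leading matrix is singular, and \eqref{pde} is a network of port-Hamiltonian systems of the kind studied by Augner \cite{Aug}. We then speak of \emph{mixed order}.

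A central aim of the functional analytic theory of port-Hamiltonian systems \cite{LZM,Vil,JZ} is to read off the properties of a system from its matrices. Such conditions describe the generators of contraction semigroups for every order \cite{LZM,Aug}. For first-order systems with smoothly diagonalizable coefficients, a matrix condition describes all generators \cite{JMZ}, and generation implies well-posedness \cite{ZLMV}. Jacob and Kaiser \cite{JK} proved that it also implies exact controllability, if every boundary condition carries an input and there is no internal damping. They pointed out that this fails with fewer inputs, and they named the characterization of exact controllability and of well-posedness for higher orders as open problems. For second-order systems with invertible leading coefficient and full boundary control and observation, Elghazi, Jacob and Zwart \cite{EJZ} have since found a matrix condition for well-posedness and have extended the controllability theorem.

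We show that for systems of mixed order these problems have no effective solution. Generation, well-posedness, exact controllability, exact observability and exponential stability of \eqref{pde} are undecidable, even if all orders belong to $\{1,3,9\}$ and only the boundary matrices vary (Theorem \ref{main}). Here the inputs enter some, but not all, of the boundary conditions. Moreover, neither these properties nor their negations can always be confirmed by a finite certificate. The data lie in a field in which one can compute exactly, so the obstruction does not come from the representation of real numbers. For systems of one common order we do not prove undecidability. We show that already for order three no finite collection of polynomial equations and inequalities describes the generators (Proposition \ref{example}).

Diophantine conditions are familiar from the control of networks of strings and beams \cite{DZ} and from nonlinear coupled KdV equations \cite{Oh}. Undecidability is known for switched and nonlinear finite-dimensional systems \cite{BlT}, and has recently been proved for the stability of polynomial vector fields \cite{Kor,SLL}. We are not aware of an earlier undecidability result for the above properties of linear constant coefficient equations in one space variable.

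The proof is a reduction from Diophantine equations. Detecting integers by small values of trigonometric functions is an idea of Richardson \cite{Ric}. In \cite{Ric,Lac} many integers are extracted from one real variable by nested expressions such as $\sin(x\sin x^k)$, and in \cite{AK} by generalised polynomials. Nested expressions do not occur in the frequency response of \eqref{pde}. We use only the numbers $\alpha_js$ and $\alpha_js^3$ modulo one, where $s$ is a root of the frequency and the $\alpha_j$ form a basis of a number field. If these numbers are small, then $s$ and $s^3$ are close to algebraic integers $\xi$ and $\eta$. A test on the norm forces $\xi$ to be a unit; related descriptions of Pisot units by fractional parts appear in \cite{BK,AK}. Then $\eta/\xi-\xi^2$ is an algebraic integer whose coordinates are arbitrary, and they serve as the unknowns. The boundary conditions evaluate the equations.

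\section{Reminder on port-Hamiltonian systems and decision problems}

The letters $C$ and $c$ denote positive constants which may change from line to line. They do not depend on the frequency or on the functions being estimated.

Let $X=L^2((0,2\pi);\C^n)$, and define $\fA x=(c_jx_j^{(N_j)})_j$ on $\prod_jH^{N_j}(0,2\pi)$. The graph norm of $\fA$ is equivalent to the Sobolev norm. The restriction $A$ of $\fA$ to the functions with $W_B\tr x=0$ is closed and densely defined. The following fact is standard, cf.\ \cite{LZM,Aug}.

\begin{lemma}\label{fred}
If $\lambda-A$ is injective, then $\lambda$ belongs to the resolvent set $\varrho(A)$. If $A$ is dissipative for an inner product equivalent to that of $X$, then $A$ generates a strongly continuous semigroup, which is contractive for this inner product.
\end{lemma}

\begin{proof}
The operator $\lambda-\fA$ is onto and has a kernel of dimension $\nu$. If $\lambda-A$ is injective, then $W_B\tr$ maps this kernel bijectively onto $\C^\nu$, and so $\lambda-A$ is onto. The second claim follows from the Lumer--Phillips theorem.
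\end{proof}

A \emph{classical solution} on $[0,\tau]$ is a function $x\in C^1([0,\tau];X)$ with values in the domain of $\fA$ which satisfies \eqref{pde} for some $u$ and $y$.

\begin{definition}
System \eqref{pde} is \emph{well-posed} if $A$ generates a strongly continuous semigroup $(T(t))_{t\ge0}$ and, for some $\tau>0$, all classical solutions satisfy
\[
\|x(\tau)\|^2+\int_0^\tau|y|^2dt\le C\Big(\|x_0\|^2+\int_0^\tau|u|^2dt\Big).
\]
In this case $x(\tau)=T(\tau)x_0+\Phi_\tau u$ for every $\tau>0$, with an operator $\Phi_\tau$ which is bounded on $L^2$-inputs. A well-posed system is \emph{exactly controllable} if some $\Phi_\tau$ maps onto $X$. It is \emph{exactly observable} if, for some $\tau$, the solutions with $u=0$ satisfy $\int_0^\tau|y|^2dt\ge c\|x_0\|^2$.
\end{definition}

System \eqref{pde} is \emph{scattering energy preserving} if $2\re\langle\fA x,x\rangle=|u|^2-|y|^2$ whenever $x$, $u$, $y$ satisfy the last line of \eqref{pde}. Then $A$ generates a contraction semigroup, and
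\begin{equation}\label{energy}
\|x(\tau)\|^2+\int_0^\tau|y|^2dt=\|x_0\|^2+\int_0^\tau|u|^2dt .
\end{equation}
In particular, such a system is well-posed. We use the following theorems of Gearhart--Pr\"uss, Arendt--Batty--Lyubich--V\~u and Borichev--Tomilov.

\begin{theorem}[{\cite[Theorems V.1.11 and V.2.21]{EN}, \cite[Theorem 2.4]{BoT}}]\label{freq}
Let $A$ generate a contraction semigroup $T$ on a Hilbert space.
\begin{enumerate}
\item $T$ is exponentially stable if and only if $i\R\subset\varrho(A)$ and $\sup_{\omega\in\R}\|(i\omega-A)^{-1}\|<\infty$.
\item Let $i\R\subset\varrho(A)$ and $\delta>0$. Then $T$ is strongly stable. Further, $\|T(t)A^{-1}\|=O(t^{-1/\delta})$ as $t\to\infty$ if and only if $\|(i\omega-A)^{-1}\|=O(|\omega|^\delta)$ as $|\omega|\to\infty$.
\end{enumerate}
\end{theorem}

An algorithm needs a finite description of \eqref{pde}. Let $\F$ be the field of complex numbers which are algebraic over $\mathbb Q(\pi)$. Since $\pi$ is computable and transcendental, $\mathbb Q(\pi)$ is a computable ordered field, and so is its real closure $\F\cap\R$. Thus arithmetic, conjugation, extraction of roots and comparison of real elements can be carried out exactly in $\F$. We say that \eqref{pde} has \emph{data in $\F$} if the $c_j$ and the entries of $W_B$ and $W_C$ belong to $\F$. Rank and definiteness conditions on such data are decidable. Rescaling the interval to $[0,1]$ keeps the data in $\F$.

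Let $S_0,S_1,\dots$ be the standard numbering of the recursively enumerable subsets of $\mathbb N$. A property is of class $\Sigma_2$ if it can be written as $\exists j\,\forall k\,R$ with a decidable relation $R$. It is \emph{$\Sigma_2$-complete} if, in addition, every $\Sigma_2$ property can be computably reduced to it. The first part of the next theorem is due to Davis, Putnam, Robinson and Matiyasevich.

\begin{theorem}[{\cite{Mat}, \cite[Section IV.3]{Soa}}]\label{dprm}
\leavevmode
\begin{enumerate}
\item There is a polynomial $P$ with integer coefficients such that, for $\iota,k\in\mathbb N$, we have $k\in S_\iota$ if and only if $P(\iota,k,v)=0$ for some integer vector $v$.
\item The set $\{\iota: S_\iota\text{ is finite}\}$ is $\Sigma_2$-complete. In particular, neither this set nor its complement is recursively enumerable.
\end{enumerate}
\end{theorem}

\section{Undecidability for port-Hamiltonian systems}

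Our main result reads as follows.

\begin{theorem}\label{main}
There is an algorithm which computes from $\iota\in\mathbb N$ four systems $\fS_1,\dots,\fS_4$ of the form \eqref{pde}, with data in $\F$ and the following properties.
\begin{enumerate}
\item $\fS_1$ is scattering energy preserving and strongly stable. Each of the properties exact controllability, exact observability and exponential stability holds for $\fS_1$ if and only if $S_\iota$ is finite.
\item The operator $A$ of $\fS_2$ generates a contraction semigroup. The system $\fS_2$ is well-posed if and only if $S_\iota$ is finite.
\item The operator $A$ of $\fS_3$ generates a strongly continuous semigroup if and only if $S_\iota$ is finite.
\item $\fS_4$ is scattering energy preserving and satisfies $i\R\subset\varrho(A)$. It satisfies $\|T(t)A^{-1}\|=O(t^{-3/4})$ if and only if $S_\iota$ is finite.
\end{enumerate}
The orders belong to $\{1,3,9\}$, and for $\fS_4$ to $\{1,3\}$. For each of the four systems the numbers $n$, $N_j$ and $c_j$ do not depend on $\iota$.
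\end{theorem}

\begin{corollary}\label{cor}
For systems \eqref{pde} with data in $\F$ and orders in $\{1,3,9\}$, generation, well-posedness, exact controllability, exact observability and exponential stability are undecidable. For each of these properties, neither the systems which have it nor the systems which lack it form a recursively enumerable set. Generation and exponential stability are $\Sigma_2$-complete.
\end{corollary}

The proof rests on six lemmas. The first three concern the building blocks of the systems, the next two contain the arithmetic, and the last one joins both parts.

Let $M=2h+1$ be odd, $\alpha>0$ and $D=-i\,d/d\zeta$. We define two kinds of \emph{elements} of order $M$ with parameter $\alpha$. For the \emph{first kind} let $(l,\kappa)=(h,\frac12)$. For the \emph{second kind}, which requires $M\ge3$, let $(l,\kappa)=(h-1,\frac14)$. Put
\[
J_kx=\ee^{-2\pi i\kappa}(D^kx)(2\pi)-(D^kx)(0),\qquad
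I_kx=\tfrac12\big(\ee^{-2\pi i\kappa}(D^kx)(2\pi)+(D^kx)(0)\big).
\]
The element is the scalar operator $\fA x=i\alpha^{-M}D^Mx=(-1)^h\alpha^{-M}x^{(M)}$ on
\[
\cD=\{x\in H^M(0,2\pi): J_kx=0\text{ for }0\le k<M,\ k\ne M-1-l\},
\]
together with the incoming and the outgoing wave
\[
\fa x=(2\alpha^M)^{-1/2}(J_{M-1-l}x+I_lx),\qquad \fb x=(2\alpha^M)^{-1/2}(J_{M-1-l}x-I_lx).
\]
For $x,z\in\cD$, integration by parts gives
\begin{equation}\label{green}
\langle\fA x,z\rangle+\langle x,\fA z\rangle
=\alpha^{-M}\sum_{k=0}^{M-1}\big(J_{M-1-k}x\,\overline{I_kz}+I_{M-1-k}x\,\overline{J_kz}\big)
=\fa x\,\overline{\fa z}-\fb x\,\overline{\fb z}.
\end{equation}

\begin{lemma}\label{element}
For every element and every $\omega\in\R$ there is exactly one $\psi_\omega\in\cD$ with $\fA\psi_\omega=i\omega\psi_\omega$ and $\fa\psi_\omega=1$. The number $\theta(\omega):=\fb\psi_\omega$ has modulus one. If $x\in\cD$ and $r=(i\omega-\fA)x$, then
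\begin{align}
\|x\|&\le C\big(\|r\|+(1+|\omega|)^{-l/M}(|\fa x|+|\fb x|)\big),\label{E}\\
\fb x-\theta(\omega)\fa x&=\theta(\omega)\langle r,\psi_\omega\rangle.\label{F}
\end{align}
In particular $\|\psi_\omega\|\le C(1+|\omega|)^{-l/M}$. Moreover,
\begin{equation}\label{G}
\int_\R|\langle r,\psi_\omega\rangle|^2d\omega\le2\pi\|r\|^2,\qquad r\in L^2(0,2\pi).
\end{equation}
\end{lemma}

\begin{proof}
By scaling we may take $\alpha=1$. Write $e=J_{M-1-l}x$ and $f=I_lx$. For $m\in\Z+\kappa$ let $x_m=\langle x,\ee^{im\zeta}\rangle$, and define $r_m$ in the same way. Then
\begin{equation}\label{fourier}
i(\omega-m^M)x_m=m^le+r_m,\qquad 2\pi f=\sum_mm^lx_m,
\end{equation}
where sums over $m$ are limits of symmetric partial sums. The first identity is \eqref{green} with $z=\ee^{im\zeta}$. The second is the Dirichlet--Jordan theorem for the absolutely continuous function $\ee^{-i\kappa\zeta}D^lx$; here we use that $J_kx=0$ for $k<l$.

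Let $\rho$ be the real $M$-th root of $\omega$, and let $m_0\in\Z+\kappa$ be nearest to $\rho$. Then $|m_0|\ge c(1+|\rho|)$. For $m\ne m_0$ we have $|\rho-m|\ge\frac12$ and, since $M$ is odd and $|m|\ge\frac14$,
\begin{equation}\label{gap}
|\omega-m^M|\ge c|\rho-m|(|\rho|+|m|)^{2h}\ge c|\rho-m|(1+|\rho|)^l|m|^l.
\end{equation}
Hence the $\ell^2$-norm of $(x_m)_{m\ne m_0}$ is at most $C(\|r\|+(1+|\rho|)^{-l}|e|)$. For the remaining coefficient, \eqref{fourier} yields
\[
m_0^lx_{m_0}=2\pi f+ie\sum_{m\ne m_0}\frac{m^{2l}}{\omega-m^M}+i\sum_{m\ne m_0}\frac{m^lr_m}{\omega-m^M}.
\]
By \eqref{gap} the last sum is bounded by $C\|r\|$. We claim that the first sum is bounded uniformly in $\omega$. If $l=h-1$, its terms are $O(|\rho-m|^{-3})$. If $l=h$, we use
\begin{equation}\label{partial}
\frac{m^{2l}}{\rho^M-m^M}=\frac1M\sum_{\epsilon^M=1}\frac{(\epsilon\rho)^{2l-2h}}{\epsilon\rho-m},
\qquad\sum_m\frac1{z-m}=\pi\cot\pi(z-\kappa).
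\end{equation}
The sum in question then equals $\frac1M\sum_\epsilon\big[\pi\cot\pi(\epsilon\rho-\kappa)-(\epsilon\rho-m_0)^{-1}\big]$. For $\epsilon=1$ the nearest pole has been removed, and for $\epsilon\ne1$ the line $\epsilon\R$ has positive distance from $\Z+\kappa$. So every bracket is bounded, and \eqref{E} follows.

The equation $\fA x=i\omega x$ has $M$ independent solutions, while $\cD$ imposes $M-1$ conditions. Thus there is a nonzero solution in $\cD$. Every such solution has $|\fa x|=|\fb x|$ by \eqref{green}, and hence $\fa x\ne0$ by \eqref{E}. This proves the statements on $\psi_\omega$ and $\theta$. Identity \eqref{F} is \eqref{green} with $z=\psi_\omega$.

Finally, the restriction $A_0$ of $\fA$ to $\cD\cap\ker\fa$ is dissipative, and $\|x\|\le C\|(i\omega-A_0)x\|$ by \eqref{E} and \eqref{F}. By Lemma \ref{fred} and Theorem \ref{freq}, $A_0$ generates an exponentially stable semigroup $T_0$. For $r\in\cD(A_0)$, \eqref{green} gives $\int_0^\infty|\fb T_0(t)r|^2dt=\|r\|^2$. The Fourier transform of $\fb T_0(\cdot)r$ is $\fb(i\omega-A_0)^{-1}r=\theta(\omega)\langle r,\psi_\omega\rangle$. Plancherel's theorem gives \eqref{G} for these $r$, and Fatou's lemma extends it to all $r$.
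\end{proof}

At high frequencies $\theta$ is described by the $1$-periodic function
\[
E_M(t)=\frac{2M\cos\pi t-i\sin\pi t}{2M\cos\pi t+i\sin\pi t}.
\]
For real $t$ the quantity $|E_M(t)-1|$ is comparable to $\dist(t,\Z)$, and $\arg E_M(t)=-\pi t/M+O(t^3)$ as $t\to0$.

\begin{lemma}\label{phase}
The function $\theta$ is continuous. Let $\rho=\alpha\omega^{1/M}$, with the real root.
\begin{enumerate}
\item For an element of the first kind, $\theta(\omega)=E_M(\rho)+O(\ee^{-c|\rho|})$. If $M\in\{1,3\}$, then $\theta(\omega)=1$ implies $\rho\in\Z$.
\item For an element of the second kind, $\theta(0)\ne1$. If $\rho\to\pm\infty$ and $\dist(\rho,\Z)\to0$, then
\[
\rho^2(\theta(\omega)-1)\to\frac iM\Big(\pm\tan\frac\pi M-1\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Again let $\alpha=1$, and apply \eqref{fourier} to $x=\psi_\omega$. If $\omega$ is one of the numbers $m^M$, then $e=0$ and $\theta=-1$. Otherwise $f=-ige$, and therefore
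\[
\theta=\frac{1+ig}{1-ig},\qquad
g(\omega)=\frac1{2\pi}\sum_m\frac{m^{2l}}{\omega-m^M}
=\frac1{2M}\sum_{\epsilon^M=1}(\epsilon\rho)^{2l-2h}\cot\pi(\epsilon\rho-\kappa).
\]
The last equality holds for $\rho\ne0$ by \eqref{partial}. The function $g$ is meromorphic, is real on the real axis, and has its poles at the points $m^M$. Hence $\theta$ is continuous. For $\epsilon\ne1$ we have $\cot\pi(\epsilon\rho-\kappa)=-i\operatorname{sgn}\operatorname{Im}(\epsilon\rho)+O(\ee^{-c|\rho|})$.

For the first kind the limits belonging to $\epsilon$ and $\bar\epsilon$ cancel, so $g=-\frac1{2M}\tan\pi\rho+O(\ee^{-c|\rho|})$. Since $g\mapsto(1+ig)/(1-ig)$ is Lipschitz on $\R$, the asymptotic formula follows. If $M=1$, then $g=-\frac12\tan\pi\rho$. If $M=3$, the three numbers $\pi\epsilon\rho$ add up to zero, so the sum of their tangents equals the product. Thus $g=-\frac16\tan(\pi\rho)\,|\tan(\pi\ee^{2\pi i/3}\rho)|^2$. In both cases $g=0$ implies $\rho\in\Z$.

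For the second kind, $-2\pi g(0)=\sum_{k\ge0}\big((k+\frac14)^{-3}-(k+\frac34)^{-3}\big)>0$. Further,
\[
-i\sum_{\epsilon\ne1}\epsilon^{-2}\operatorname{sgn}\operatorname{Im}\epsilon=-2\sum_{k=1}^h\sin\frac{4\pi k}M=\tan\frac\pi M,
\]
and $\cot\pi(\rho-\frac14)\to-1$ as $\dist(\rho,\Z)\to0$. So $2M\rho^2g\to\pm\tan\frac\pi M-1$, and it remains to use $\theta-1=2ig/(1-ig)$.
\end{proof}

A \emph{line} is the operator $\fA x=-x'$ on $\cD=H^1(0,2\pi)$, with $\fa x=x(0)$ and $\fb x=x(2\pi)$. The outer terms of \eqref{green} agree for a line as well, and
\begin{equation}\label{line}
\|x\|\le C(\|(i\omega-\fA)x\|+|\fb x|).
\end{equation}
A \emph{network} is a direct sum of $n$ elements and lines. We keep the notation $\fA$ and $\cD$, and collect the waves into maps $\fa,\fb:\cD\to\C^n$. Let $U$ be a unitary $n\times n$-matrix, $V\subset\C^n$ a subspace, and $\Pi$ the orthogonal projection onto $V$. By $\fS(U,V)$ we denote the system $\dot x=\fA x$, $x(t)\in\cD$, with
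\begin{equation}\label{bc}
\Pi U^*\fa x=\Pi\fb x,\qquad u=(I-\Pi)U^*\fa x,\qquad y=(I-\Pi)\fb x.
\end{equation}
The functionals which define $\cD$, $\fa$ and $\fb$ are linearly independent. So, after the choice of an orthonormal basis of $V^\perp$, this is a system of the form \eqref{pde}. By \eqref{green} it is scattering energy preserving. Note that \eqref{bc} implies
\begin{equation}\label{defect}
\fa x-U\fb x=U(u-y),\qquad\dist(\fb x,V)=|y|.
\end{equation}
The first part of the next lemma is a form of Russell's principle \cite{Rus} and is known for conservative systems \cite{TW}. We give the short argument.

\begin{lemma}\label{scatter}
For the system $\fS(U,V)$ the following holds.
\begin{enumerate}
\item Exact controllability, exact observability and exponential stability are equivalent.
\item Let $i\omega\in\varrho(A)$ and $R=\|(i\omega-A)^{-1}\|$. If $x\in\cD$ satisfies \eqref{bc}, then
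\[
\|x\|\le R\|(i\omega-\fA)x\|+\sqrt{2R}\,|u|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider $-\fA$ on the functions in $\cD$ which satisfy \eqref{bc} with $y=0$. By \eqref{green} this operator is dissipative and is a restriction of $A^*$. It is a generator by Lemma \ref{fred}, and so it equals $A^*$.

1. Exponential stability means that $\|T(\tau)\|<1$ for some $\tau$. By \eqref{energy} this is equivalent to exact observability. For $z\in\cD(A^*)$ the function $t\mapsto T(\tau-t)^*z$ is a classical solution with $y=0$. Its input $\Psi z$ satisfies $\|\Psi z\|_{L^2}\le\|z\|$ by \eqref{energy}. Hence $I-T(\tau)T(\tau)^*=\Phi_\tau\Psi$ with a bounded operator $\Psi$, and $\|T(\tau)\|<1$ implies that $\Phi_\tau$ is onto. Conversely, by \eqref{energy} the map $(x_0,u)\mapsto T(\tau)x_0+\Phi_\tau u$ is a contraction, so $\|T(\tau)^*z\|^2+\|\Phi_\tau^*z\|^2\le\|z\|^2$. If $\Phi_\tau$ is onto, then $\Phi_\tau^*$ is bounded below and $\|T(\tau)\|<1$.

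2. Let $z\in\cD(A^*)$ solve $(i\omega-A)^*z=x$, that is, $\fA z=i\omega z+x$. Put $u_z=(I-\Pi)U^*\fa z$. Then $\|z\|\le R\|x\|$ and $|u_z|^2=2\re\langle\fA z,z\rangle\le2R\|x\|^2$. By \eqref{green},
\[
\|x\|^2=\langle(i\omega-\fA)x,z\rangle+\langle u,u_z\rangle,
\]
and the claim follows.
\end{proof}

We turn to the arithmetic part. Let $\mathcal Q=(Q_1,\dots,Q_K)$ be a family of polynomials in $\Z[z_0,\dots,z_{d-1}]$ of degree at most two, where $d\ge4$ is even. We call $\mathcal Q$ \emph{separated} if
\[
\inf\{|z_0-\sqrt3z_1|: z\in\Z^d,\ Q_1(z)=\dots=Q_K(z)=0\}>0,
\]
where $\inf\emptyset=\infty$.

\begin{lemma}\label{quadratic}
From $\iota$ one can compute a family $\mathcal Q$, with $d$ independent of $\iota$, which is separated if and only if $S_\iota$ is finite.
\end{lemma}

\begin{proof}
With $P$ from Theorem \ref{dprm}, consider the equations
\[
z_0^2-3z_1^2=1,\qquad k=z_0^2+k_1^2+k_2^2+k_3^2+k_4^2,\qquad j=\iota,\qquad P(j,k,v)=0
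\]
in integer unknowns. We reduce the degree to two by introducing new unknowns for products, and add a dummy unknown if $d$ is odd. By the four squares theorem, a solution $(z_0,z_1)$ of the first equation extends to a solution of the system if and only if $S_\iota$ contains a number $k\ge z_0^2$. If $S_\iota$ is finite, then only finitely many pairs extend, and they satisfy $z_0\ne\sqrt3z_1$. If $S_\iota$ is infinite, then all pairs extend, and $z_0-\sqrt3z_1$ takes all the values $(2-\sqrt3)^m$, $m\in\mathbb N$.
\end{proof}

Fix $\mathcal Q$, and let $\vartheta=3^{1/d}$. The polynomial $t^d-3$ is irreducible. Define
\[
\Omega=\big(\ee^{2\pi ikj/d}\vartheta^j\big)_{k,j=0}^{d-1},\qquad\alpha_j=\frac{\vartheta^{-j}}d,\qquad\boldsymbol\alpha=(\alpha_0,\dots,\alpha_{d-1})^\top.
\]
The matrix $\Omega$ is invertible, and $\Omega\boldsymbol\alpha=(1,0,\dots,0)^\top$. If $\xi=\sum_jm_j\vartheta^j\in\Z[\vartheta]$ has the coordinate vector $m\in\Z^d$, then $\Omega m=(\xi^{(0)},\dots,\xi^{(d-1)})^\top$ is the vector of its conjugates, with $\xi^{(0)}=\xi$. We need two facts about this ring.

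First, the norm $\Nm\xi=\prod_k\xi^{(k)}\in\Z$ is the determinant of multiplication by $\xi$. Modulo $3$ this map is triangular with diagonal entries $m_0$. As $d$ is even, $\Nm\xi\ne-1$. Hence $\xi$ is a unit if and only if $\Nm\xi=1$.

Second, by Dirichlet's unit theorem for orders \cite[Section I.12]{Neu}, the vectors $(\log|\xi^{(k)}|)_k$ of the units form a lattice of full rank in
\[
\Big\{v\in\R^d:\ \sum_kv_k=0,\ v_k=v_{d-k}\text{ for }1\le k<d\Big\}.
\]
This space contains the ray through $(d-1,-1,\dots,-1)$. Choosing lattice points at bounded distance from the ray, we obtain a sequence of units with
\begin{equation}\label{units}
\xi\to+\infty,\qquad|\xi^{(k)}|\le C\xi^{-1/(d-1)}\quad(1\le k<d).
\end{equation}

Now let $N\in\{1,3\}$, and let $s=\omega^{1/(3N)}$ denote the real root. We use $2d+1$ \emph{types} of elements:
\[
\begin{array}{l|c|c|c|c}
\text{type}&\text{kind}&\text{order}&\text{parameter}&\rho\\\hline
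j\quad(0\le j<d)&\text{first}&3N&\alpha_j&\alpha_js\\
d+j\quad(0\le j<d)&\text{first}&N&\alpha_j&\alpha_js^3\\
2d&\text{second}&3N&\alpha_0&\alpha_0s
\end{array}
\]
Their functions $\theta$ are denoted by $\theta_0,\dots,\theta_{2d}$. For a polynomial $F$ in $2d+1$ variables we abbreviate $F[\omega]=F(\theta_0(\omega),\dots,\theta_{2d}(\omega))$.

\begin{lemma}\label{key}
From $\mathcal Q$ and $N$ one can compute a polynomial $q$ and a vector $p$ of polynomials in $2d+1$ variables, with coefficients in $\F$ and degrees bounded in terms of $d$, such that the following holds.
\begin{enumerate}
\item $p[\omega]\ne0$ for every $\omega\in\R$.
\item If $\mathcal Q$ is separated, then $|q[\omega]|+(1+|s|)^{-2}\le C|p[\omega]|$ for every $\omega\in\R$.
\item If $\mathcal Q$ is not separated, then there is a sequence $\omega\to+\infty$ along which
\[
\theta_0(\omega)\cdots\theta_{2d}(\omega)=1,\qquad s^2q[\omega]\to1,\qquad s^2p[\omega]\to0.
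\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The polynomials.} The Taylor coefficients of $E_M$ at $0$ lie in $\F$, and $E_M'(0)\ne0$. Let $\Lambda_M$ be the Taylor polynomial of degree $2d-1$ at $1$ of the local inverse of $E_M$. Then $\Lambda_M(1)=0$ and
\begin{equation}\label{taylor}
\Lambda_M(E_M(t))=t+O(t^{2d}),\qquad t\to0.
\end{equation}
Regarding $\theta_0,\dots,\theta_{2d}$ as variables, put
\[
\varphi=-\Omega\big(\Lambda_{3N}(\theta_j)\big)_{j=0}^{d-1},\qquad
\chi=-\Omega\big(\Lambda_N(\theta_{d+j})\big)_{j=0}^{d-1},\qquad
q=\frac{3N\alpha_0^2\,(\theta_{2d}-1)}{i\,(\tan\frac\pi{3N}-1)}.
\]
Next define the following polynomials in $(\varphi,\chi)$:
\begin{align*}
w&=\varphi_1\cdots\varphi_{d-1},\\
\Gamma_0&=-3\varphi_0+3w\varphi_0^2+w^2(\chi_0-\varphi_0^3),\\
\Gamma_k&=(\chi_k-\varphi_k^3)\prod_{1\le j<d,\ j\ne k}\varphi_j,\qquad1\le k<d,
\end{align*}
and $Z=\Omega^{-1}\Gamma$. The entries of $p$ are
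\begin{equation}\label{p}
(\theta_j-1)^{2d}\ \ (0\le j<2d),\qquad w^2-q,\qquad w^2Q_k(Z/w)\ \ (1\le k\le K),\qquad w(Z_0-\sqrt3Z_1).
\end{equation}
They are polynomials because $\deg Q_k\le2$. By Lemma \ref{phase}, if $s\to\pm\infty$ and $\dist(\alpha_0s,\Z)\to0$, then
\begin{equation}\label{q}
s^2q[\omega]\to\lambda_\pm,\qquad\lambda_+=1,\quad\lambda_-=\frac{1+\tan\frac\pi{3N}}{1-\tan\frac\pi{3N}}.
\end{equation}
We have $\lambda_-=-2-\sqrt3$ for $N=1$ and $\lambda_-=2.14\ldots$ for $N=3$. Thus $\lambda_-$ is not an integer.

\emph{Their meaning.} Call a sequence of frequencies with $|s|\to\infty$ \emph{tuned} if all the numbers $\alpha_js$ and $\alpha_js^3$ have distance $o(|s|^{-1/d})$ from $\Z$. By Lemma \ref{phase} this holds if and only if the first $2d$ entries of $p[\omega]$ are $o(s^{-2})$.

Along a tuned sequence let $m,m'\in\Z^d$ be nearest to $s\boldsymbol\alpha$ and $s^3\boldsymbol\alpha$, and let $\xi,\eta\in\Z[\vartheta]$ have these coordinate vectors. Then the vectors
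\begin{align*}
\tilde\varphi&=\Omega(m-s\boldsymbol\alpha)=(\xi-s,\xi^{(1)},\dots,\xi^{(d-1)})^\top,\\
\tilde\chi&=\Omega(m'-s^3\boldsymbol\alpha)=(\eta-s^3,\eta^{(1)},\dots,\eta^{(d-1)})^\top
\end{align*}
tend to zero, and in particular $\xi/s\to1$. By Lemma \ref{phase} and \eqref{taylor}, $\varphi[\omega]=\tilde\varphi+o(s^{-2})$ and $\chi[\omega]=\tilde\chi+o(s^{-2})$. So any fixed polynomial in $(\varphi,\chi)$ may be evaluated at $(\tilde\varphi,\tilde\chi)$ with an error $o(s^{-2})$. We mark these values by a tilde. Since $\tilde w=\Nm\xi/\xi$,
\begin{equation}\label{norm}
w^2[\omega]=\xi^{-2}(\Nm\xi)^2+o(s^{-2}).
\end{equation}
Suppose in addition that $\xi$ is a unit along the sequence. Then $\tilde w=1/\xi$, and
\[
\gamma=\frac{\eta-\xi^3}\xi
\]
belongs to $\Z[\vartheta]$. Let $z\in\Z^d$ be its coordinate vector. For $k\ge1$ the definition of $\Gamma_k$ gives $\tilde\Gamma_k=\tilde w\gamma^{(k)}$. The same holds for $k=0$, because $\tilde w\gamma=\xi^{-2}(\eta-\xi^3)$ and $\eta=(\xi-\tilde\varphi_0)^3+\tilde\chi_0$. Hence $\tilde Z=\tilde wz$, and the last $K+1$ entries of $p[\omega]$ are
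\begin{equation}\label{read}
\xi^{-2}Q_k(z)+o(s^{-2})\quad(1\le k\le K),\qquad\xi^{-2}(z_0-\sqrt3z_1)+o(s^{-2}).
\end{equation}
No bound on $z$ is needed here.

\emph{Proof of 1.} Suppose that $p[\omega]=0$. Then $\theta_j(\omega)=1$ for $j<2d$. By Lemma \ref{phase}, applied to the types $d$ and $d+1$, both $\alpha_0s^3$ and $\alpha_1s^3$ are integers. Since $\vartheta$ is irrational, $\omega=0$. Moreover $\varphi[0]=0$, so $w[0]=0$ and thus $q[0]=0$. This contradicts $\theta_{2d}(0)\ne1$.

\emph{Proof of 2.} If the estimate fails, then $|p[\omega]|=o\big(|q[\omega]|+(1+|s|)^{-2}\big)$ along some sequence. By part 1 and continuity, we may assume that $s\to+\infty$ or $s\to-\infty$. As $q[\omega]$ is bounded, $p[\omega]\to0$. In particular $\theta_0(\omega)\to1$, so $\dist(\alpha_0s,\Z)\to0$ and \eqref{q} applies. It follows that $p[\omega]=o(s^{-2})$, and the sequence is tuned. By \eqref{norm} the entry $w^2-q$ gives $(\Nm\xi)^2\to\lambda_\pm$. Since $\Nm\xi$ is an integer, the limit is $\lambda_+=1$, and $\xi$ is eventually a unit. Now \eqref{read} shows that $z_0-\sqrt3z_1\to0$ and that the integers $Q_k(z)$ eventually vanish. So $\mathcal Q$ is not separated.

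\emph{Proof of 3.} Let $z\in\Z^d$ be a common zero of the $Q_k$, and let $\gamma=\sum_jz_j\vartheta^j$. Take units $\xi$ as in \eqref{units}, put $\eta=\xi^3+\gamma\xi$, and let $m,m'$ be the coordinate vectors of $\xi,\eta$. Fix $\beta$ with $\frac1d<\beta<\frac1{d-1}$. For real $t$ with $|t|\le\xi^{-\beta}$ let $s=(\eta+t)^{1/3}$ and $\omega=s^{3N}$. Then $s-\xi=O(\xi^{-1})$, and $\eta^{(k)}=O(\xi^{-1/(d-1)})$ for $k\ge1$. Applying $\Omega^{-1}$ we find, uniformly in $t$,
\[
s\boldsymbol\alpha-m=O(\xi^{-1/(d-1)}),\qquad s^3\boldsymbol\alpha-m'=t\boldsymbol\alpha+O(\xi^{-1/(d-1)}).
\]
By Lemma \ref{phase} all $\theta_j(\omega)$ are close to $1$, and their principal arguments satisfy
\[
\sum_{j=0}^{2d}\arg\theta_j(\omega)=-\frac\pi N(\alpha_0+\dots+\alpha_{d-1})\,t+o(\xi^{-\beta}).
\]
For large $\xi$ this continuous function of $t$ changes sign, and we choose $t$ to be one of its zeros. Then $\prod_j\theta_j(\omega)=1$. The resulting sequence is tuned, and the algebraic integers associated with it are our $\xi$, $\eta$ and $\gamma$. By \eqref{q}--\eqref{read},
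\[
s^2q[\omega]\to1,\qquad s^2|p[\omega]|\to|z_0-\sqrt3z_1|.
\]
If $\mathcal Q$ is not separated, the last limit can be made arbitrarily small, and a diagonal sequence has the required properties.
\end{proof}

It remains to evaluate $p$ and $q$ by boundary conditions. Let $L\ge1$ be a bound for their degrees which depends only on $d$, and let $L'=(2d+1)L$. For every multi-index $\mu\in\{0,\dots,L\}^{2d+1}$ we form a \emph{ring} of $L'$ elements $(\mu,1),\dots,(\mu,L')$. It contains $L$ elements of each type, in an order such that exactly $\mu_j$ of the first $|\mu|$ elements have type $j$. We identify the index $(\mu,0)$ with $(\mu,L')$. Let $\mathcal N_N$ be the network formed by all $n$ elements of all rings. It depends only on $d$ and $N$.

For $b\in\C^n$ and a polynomial $F=\sum_\mu F_\mu\theta^\mu$ of degree at most $L$ in each variable put
\[
(Ub)_{\mu,k}=b_{\mu,k-1},\qquad\ell_F(b)=\sum_\mu F_\mu b_{\mu,|\mu|}.
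\]
Thus $U$ is a permutation matrix. Let
\[
V=\{b\in\C^n:\ b_{\mu,0}=b_{0,0}\text{ for all }\mu,\ \ \ell_F(b)=0\text{ for all entries $F$ of }p\}.
\]
For $r\in X$ we write $\langle r,\psi_\omega\rangle\in\C^n$ for the vector of the componentwise inner products. If $N=3$, then every element satisfies $l/M\ge\frac13$, and $|\omega|^{1/3}=|s|^3$. So \eqref{E} becomes
\begin{equation}\label{light}
\|x\|\le C\big(\|(i\omega-\fA)x\|+(1+|s|)^{-3}(|\fa x|+|\fb x|)\big)\qquad\text{for }\mathcal N_3 .
\end{equation}
The exponent $3$ in \eqref{light} exceeds the exponent $2$ in Lemma \ref{key}. This is the reason for using the orders $3$ and $9$.

\begin{lemma}\label{rings}
Consider the network $\mathcal N_N$. For $x\in\cD$ and $\omega\in\R$ let
\[
\Delta=|\langle(i\omega-\fA)x,\psi_\omega\rangle|+|\fa x-U\fb x|+\dist(\fb x,V).
\]
\begin{enumerate}
\item If $\Delta=0$, then $\fa x=\fb x=0$.
\item If $\mathcal Q$ is separated, then $|\ell_q(\fb x)|+(1+|s|)^{-2}|\fb x|\le C\Delta$.
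\item If $\mathcal Q$ is not separated, then there are a sequence $\omega\to+\infty$ and functions $x_\omega\in\cD$ with
\[
\fA x_\omega=i\omega x_\omega,\quad\fa x_\omega=U\fb x_\omega,\quad s^2\ell_q(\fb x_\omega)\to1,\quad s^2\dist(\fb x_\omega,V)\to0.
\]
Moreover, $\|x_\omega\|=O(s^{-3})$ if $N=3$, and $\|x_\omega\|\ge c$ if $N=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b=\fb x$, and let $\Theta$ be the unitary diagonal matrix formed by the numbers $\theta(\omega)$ of the elements. By \eqref{F}, $|b-\Theta Ub|\le\Delta$. Also $|b_{\mu,0}-b_{0,0}|\le C\Delta$. Let $\theta_{\mu,k}$ be the product of the numbers $\theta(\omega)$ of the first $k$ elements of the ring $\mu$. Induction on $k$ gives
\[
|b_{\mu,k}-\theta_{\mu,k}b_{0,0}|\le C\Delta,\qquad0\le k\le L'.
\]
By construction, $\theta_{\mu,|\mu|}=\prod_j\theta_j(\omega)^{\mu_j}$. Hence $|\ell_F(b)-F[\omega]b_{0,0}|\le C\Delta$ for $F=q$ and for every entry $F$ of $p$. For the entries of $p$ we also have $|\ell_F(b)|\le C\dist(b,V)$. Altogether,
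\[
|b|\le C(|b_{0,0}|+\Delta),\qquad|\ell_q(b)|\le|q[\omega]|\,|b_{0,0}|+C\Delta,\qquad|p[\omega]|\,|b_{0,0}|\le C\Delta.
\]
Parts 1 and 2 now follow from the corresponding parts of Lemma \ref{key}.

For part 3 take the frequencies from Lemma \ref{key}. Then $\theta_{\mu,L'}=1$, so $b_{\mu,k}=\theta_{\mu,k}$ defines a vector with $b=\Theta Ub$ and $b_{\mu,0}=1$. Let the component $(\mu,k)$ of $x_\omega$ be $(Ub)_{\mu,k}$ times the function $\psi_\omega$ of that element. Then $\fa x_\omega=Ub$, $\fb x_\omega=b$ and $\ell_F(b)=F[\omega]$. The space $V$ is the kernel of a fixed linear map whose value at $b$ is $(0,p[\omega])$. So $\dist(b,V)\le C|p[\omega]|$. For $N=3$ the bound on $\|x_\omega\|$ follows from \eqref{light}. For $N=1$, a first-order component of $x_\omega$ has constant modulus and an incoming wave of modulus one, so its norm is bounded below.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
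Let $\mathcal Q$ be given by Lemma \ref{quadratic}. Then $S_\iota$ is finite if and only if $\mathcal Q$ is separated. The networks below depend only on $d$. Their boundary matrices are obtained from $p$ and $q$ by linear algebra over $\F$, and so they can be computed from $\iota$. If $\mathcal Q$ is not separated, we use the functions $x_\omega$ of Lemma \ref{rings} and write
\[
q_\omega=\ell_q(\fb x_\omega),\qquad u_\omega=(I-\Pi)\fb x_\omega,
\]
where $\Pi$ projects onto $V$. Then $x_\omega$ satisfies \eqref{bc} with $u=y=u_\omega$, and $s^2q_\omega\to1$, $s^2u_\omega\to0$.

\medskip
\emph{1. Exact controllability.} Add one line, with state $x_*$, to $\mathcal N_3$. Let $\fS_1=\fS(U_1,V_1)$, where
\[
U_1=U\oplus1,\qquad V_1=\{(b,\ell_q(b)):b\in V\}.
\]
Let $\tilde x=(x,x_*)\in\cD(A)$ have the output $y$, and let $r=(i\omega-A)\tilde x$. Then $|y|^2=2\re\langle r,\tilde x\rangle$. By \eqref{defect} and Lemma \ref{element}, the quantity $\Delta$ of Lemma \ref{rings} and the line satisfy
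\[
\Delta\le C(\|r\|+|y|),\qquad|\fb x_*-\ell_q(\fb x)|\le C|y|.
\]
If $r=0$, then $y=0$, all waves vanish by Lemma \ref{rings}, and $\tilde x=0$ by \eqref{light} and \eqref{line}. So $i\R\subset\varrho(A)$ by Lemma \ref{fred}, and $\fS_1$ is strongly stable.

If $\mathcal Q$ is separated, then Lemma \ref{rings} gives
\[
|\fb x_*|+(1+|s|)^{-2}(|\fa x|+|\fb x|)\le C(\|r\|+|y|).
\]
With \eqref{light} and \eqref{line} we obtain $\|\tilde x\|\le C(\|r\|+\|r\|^{1/2}\|\tilde x\|^{1/2})$. Thus $\|\tilde x\|\le C\|r\|$, and $\fS_1$ is exponentially stable by Theorem \ref{freq}.

If $\mathcal Q$ is not separated, let $\omega'=\lfloor\omega\rfloor$ and $\tilde x=(x_\omega,q_\omega\ee^{-i\omega'\zeta})$. Then $\fa\tilde x=U_1\fb\tilde x$, so $\tilde x$ satisfies the conditions \eqref{bc} of $\fS_1$ with
\[
|u|=\dist(\fb\tilde x,V_1)\le C\dist(\fb x_\omega,V)=o(s^{-2}).
\]
Further, $\|(i\omega'-\fA)\tilde x\|\le\|x_\omega\|=O(s^{-3})$, whereas $\|\tilde x\|\ge|q_\omega|\ge cs^{-2}$. By the second part of Lemma \ref{scatter} the resolvent is unbounded on $i\R$. So $\fS_1$ is not exponentially stable. The first part of Lemma \ref{scatter} completes the proof of statement 1.

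\medskip
\emph{2. Well-posedness.} Let $\fS_2$ be the system $\fS(U,V)$ on $\mathcal N_3$, with the output $y$ replaced by $y_q=\ell_q(\fb x)$. Its operator $A$ generates a contraction semigroup. If $\mathcal Q$ is not separated, then the classical solutions $\ee^{i\omega t}x_\omega$ have initial states and inputs of size $o(s^{-2})$, and outputs of modulus $|q_\omega|\ge cs^{-2}$. So $\fS_2$ is not well-posed.

Let $\mathcal Q$ be separated, and let $x$ be a classical solution on $[0,\tau]$. We keep the notation $y=(I-\Pi)\fb x$ and write $\hat x(\omega)=\int_0^\tau\ee^{-i\omega t}x(t)\,dt$, and likewise for the other functions. Then $\hat x(\omega)\in\cD$ and $(i\omega-\fA)\hat x(\omega)=x(0)-\ee^{-i\omega\tau}x(\tau)$. By Lemma \ref{rings} and \eqref{defect},
\[
|\hat y_q(\omega)|\le C\big(|\langle x(0),\psi_\omega\rangle|+|\langle x(\tau),\psi_\omega\rangle|+|\hat u(\omega)|+|\hat y(\omega)|\big).
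\]
Plancherel's theorem, \eqref{G} and \eqref{energy} now give
\begin{equation}\label{wp}
\int_0^\tau|y_q|^2dt\le C\Big(\|x(0)\|^2+\int_0^\tau|u|^2dt\Big),
\end{equation}
with $C$ independent of $\tau$. Together with \eqref{energy} this shows that $\fS_2$ is well-posed.

\medskip
\emph{3. Generation.} We store the input and the output of $\fS_2$ in lines, as in the Lax--Phillips model \cite{Sta}. Add to $\mathcal N_3$ a family of $n$ lines with joint state $v$, and one line with state $x_*$. The system $\fS_3$ has no input or output, and its boundary conditions are $x\in\cD$ and
\[
v(0)=0,\qquad U^*\fa x=\Pi\fb x+(I-\Pi)v(2\pi),\qquad x_*(0)=\ell_q(\fb x).
\]
Let $A_0$ be the operator acting on $\tilde x=(x,v)$ which results from omitting the last line. It is dissipative by \eqref{green}, so it generates a contraction semigroup $T_0$. Put $C_0\tilde x=\ell_q(\fb x)$.

Let $\mathcal Q$ be separated. For $\tilde x\in\cD(A_0)$, the first component of $T_0(\cdot)\tilde x$ is a classical solution of $\fS_2$ whose input has $L^2$-norm at most $\|v\|$. By \eqref{wp} there is a bounded operator $G\ge0$ with
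\[
\langle G\tilde x,\tilde x\rangle=\int_0^\infty|C_0T_0(t)\tilde x|^2dt,\qquad\tilde x\in\cD(A_0).
\]
Differentiation along $T_0$ gives $2\re\langle GA_0\tilde x,\tilde x\rangle=-|C_0\tilde x|^2$. On $\cD(A)$ the last line satisfies $2\re\langle-x_*',x_*\rangle\le|C_0\tilde x|^2$. Hence $A$ is dissipative for the equivalent Hilbert norm with square $\|\tilde x\|^2+\langle G\tilde x,\tilde x\rangle+\|x_*\|^2$. By Lemma \ref{fred} it is a generator.

Let $\mathcal Q$ not be separated, and let $\delta>0$. Choose smooth functions $\sigma_1,\sigma_2:\R\to[0,1]$ with $\sigma_1=0$ on $(-\infty,1]$, $\sigma_1=1$ on $[\pi,\infty)$, $\sigma_2=1$ on $(-\infty,0]$ and $\sigma_2=0$ on $[\delta,\infty)$. Then
\[
(x,v,x_*)(\zeta,t)=\Big(\ee^{i\omega t}x_\omega(\zeta),\ \sigma_1(\zeta-t)\ee^{i\omega(t-\zeta+2\pi)}u_\omega,\ \sigma_2(\zeta-t)\ee^{i\omega(t-\zeta)}q_\omega\Big)
\]
is a classical solution of $\fS_3$ on $[0,\pi]$. Its squared norm is at most $\delta|q_\omega|^2+o(s^{-4})$ at $t=0$, and at least $\pi|q_\omega|^2$ at $t=\pi$. If $A$ generated a semigroup $T$, then $\|T(\pi)\|^2\ge\pi/\delta$ for every $\delta>0$, which is impossible.

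\medskip
\emph{4. Decay.} Let $\fS_4$ be the system $\fS(U,V)$ on $\mathcal N_1$, so that $s=\omega^{1/3}$. For $x\in\cD(A)$ and $r=(i\omega-A)x$ we have $|y|^2\le2\|r\|\|x\|$ and $\Delta\le C(\|r\|+|y|)$. As in part 1, this yields $i\R\subset\varrho(A)$. If $\mathcal Q$ is separated, then \eqref{E} and Lemma \ref{rings} give
\[
\|x\|\le C(1+|s|)^2\big(\|r\|+\|r\|^{1/2}\|x\|^{1/2}\big),
\]
and thus $\|(i\omega-A)^{-1}\|\le C(1+|s|)^4=O(|\omega|^{4/3})$. If $\mathcal Q$ is not separated, then Lemma \ref{scatter} gives
\[
c\le\|x_\omega\|^2\le2\|(i\omega-A)^{-1}\|\,|u_\omega|^2,
\]
and so $\omega^{-4/3}\|(i\omega-A)^{-1}\|\to\infty$ along the sequence. Statement 4 follows from Theorem \ref{freq}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorems \ref{dprm} and \ref{main}, it only remains to show that generation and exponential stability are of class $\Sigma_2$. By Lemma \ref{fred} and the Hille--Yosida theorem, $A$ is a generator if and only if there are rational numbers $M_0\ge1$ and $\lambda_0$ such that
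\[
(\lambda-\lambda_0)^{2k}\|x\|^2\le M_0^2\|(\lambda-A)^kx\|^2\qquad\text{for all }\lambda>\lambda_0,\ k\ge1,\ x\in\cD(A^k).
\]
It generates an exponentially stable semigroup if and only if this holds with some $\lambda_0<0$. It suffices to test rational $\lambda$. The space $\cD(A^k)$ is cut out of $\prod_jH^{kN_j}(0,2\pi)$ by finitely many boundary conditions over $\F$. Hence the polynomials with coefficients in $\F$ which it contains are dense in it, and it suffices to test these. For them the inequality is a decidable comparison in $\F\cap\R$.
\end{proof}

\begin{remark}
Consider any method which proves generation or exponential stability by a finite, mechanically checkable certificate, for instance by feasible matrix inequalities in the spirit of \cite{JP}. If the method is correct, then by Corollary \ref{cor} it misses some system \eqref{pde} which has the property. The same applies to proofs in any sound, recursively axiomatized theory. Theorem \ref{main} also turns arithmetic questions into control problems. For example, one of the systems $\fS_1$ is exactly controllable if and only if there are only finitely many twin primes.
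\end{remark}

\section{Example of a port-Hamiltonian system with invertible leading coefficient}

The proof of Theorem \ref{main} needs different orders. Arithmetic conditions, however, already appear for systems of one common order. For $\alpha>0$ consider
\begin{equation}\label{airy}
\frac{\partial x}{\partial t}=\frac{\partial^3}{\partial\zeta^3}(\mathcal Hx),\qquad\mathcal H=\begin{bmatrix}1&0\\0&\alpha^3\end{bmatrix}.
\end{equation}
We require that $x_1$, $x_1'$, $x_1''$, $x_2$ and $x_2'$ take equal values at $0$ and $2\pi$, and that
\begin{equation}\label{airybc}
\alpha^3\big(x_2''(2\pi)-x_2''(0)\big)=x_1'(0).
\end{equation}
Here $P_3=I$, and in terms of $\mathcal Hx$ the boundary matrix has the entries $0$ and $\pm1$ only. Recall that $\alpha$ is \emph{badly approximable} if $\inf_{k\ge1}k\dist(\alpha k,\Z)>0$.

\begin{proposition}\label{example}
The operator $A$ of this system generates a strongly continuous semigroup if and only if $\alpha$ is badly approximable.
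\end{proposition}

\begin{proof}
Let $x_{j,m}=\frac1{2\pi}\int_0^{2\pi}x_j(\zeta)\ee^{-im\zeta}d\zeta$ for $m\in\Z$. For $x\in\cD(A)$, integration by parts gives
\begin{equation}\label{coeff}
(Ax)_{1,m}=-im^3x_{1,m},\qquad(Ax)_{2,k}=-i\alpha^3k^3x_{2,k}+\frac i{2\pi}\sum_mm\,x_{1,m}.
\end{equation}
Write $\delta_{km}=\alpha^3k^3-m^3$, and note that $|\delta_{km}|\ge\frac34m^2|\alpha k-m|$.

Let $\alpha$ be badly approximable. Put $Y_{km}=m/(2\pi\delta_{km})$ for $m\ne0$, and $Y_{k0}=0$. Then $|Y_{km}|\le(|m|\,|\alpha k-m|)^{-1}$ for $m\ne0$. The entries with $|\alpha k-m|\ge1$ are square summable. The other entries are bounded by the assumption on $\alpha$, and each row and each column contains a bounded number of them. So $Y$ defines a bounded operator on Fourier coefficients, and $Jx=(x_1,x_2-Yx_1)$ is boundedly invertible. By \eqref{coeff},
\[
(JAx)_{1,m}=-im^3(Jx)_{1,m},\qquad(JAx)_{2,k}=-i\alpha^3k^3(Jx)_{2,k}.
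\]
Thus $\re\langle JAx,Jx\rangle=0$, and $A$ is a generator by Lemma \ref{fred}.

Conversely, let $A$ be a generator. For $m\in\Z$ there are initial values in $\cD(A)$ with $x_1=\ee^{im\zeta}$ and with $\|x_2\|$ arbitrarily small. By \eqref{coeff} their solutions satisfy
\[
\ee^{i\alpha^3k^3t}x_{2,k}(t)=x_{2,k}(0)+\frac{im}{2\pi}\int_0^t\ee^{i\delta_{km}t'}dt'.
\]
For $t=(1+|\delta_{km}|)^{-1}$ the integral has modulus at least $t/2$. Since the semigroup is bounded on $[0,1]$, we obtain $|m|\le C(1+|\delta_{km}|)$ for all $k$ and $m$. Let $m$ be the integer nearest to $\alpha k$. Then $|\delta_{km}|\le Ck^2\dist(\alpha k,\Z)$, and so $k\dist(\alpha k,\Z)\ge c$ for all large $k$. Hence $\alpha$ is irrational and badly approximable.
\end{proof}

Both the badly approximable numbers and their complement are dense in $(0,\infty)$. Therefore no finite Boolean combination of polynomial equations and inequalities in the data describes the generators of order three. For $\mathcal H=\operatorname{diag}(1,2)$, the system \eqref{airy}--\eqref{airybc} generates a semigroup exactly if the continued fraction of $\sqrt[3]2$ has bounded partial quotients. To our knowledge this classical question is open.

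\section{Conclusions}

For constant coefficient port-Hamiltonian systems with components of orders $1$, $3$ and $9$, no algorithm decides generation, well-posedness, exact controllability, exact observability or exponential stability. With the orders $1$ and $3$, the same holds for the decay rate $t^{-3/4}$. Consequently, verifiable criteria of the kind found in \cite{JMZ,JK,EJZ} can be necessary and sufficient only on smaller classes of systems.

Our systems have a fixed but very large number of components, and their inputs act only in a part of the boundary conditions. We do not know whether exact controllability remains undecidable with a single input, or for networks of strings and Euler--Bernoulli beams. We also do not know whether generation is undecidable when the leading coefficient is invertible. By Proposition \ref{example}, an algorithm for that class would decide for every positive algebraic number whether it is badly approximable.

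\end{document}
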